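# How Wasteful Must Signaling Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankel and Kartik (2026) show that separation burns the fraction $W=\beta/(\beta+\sigma)$ of surplus when benefits have elasticity $\beta$ and cost strain has elasticity $\sigma$. We ask how much of this loss a designer without transfers can avoid by garbling the signal. In their labor market, where $\beta>1$ and workers are risk neutral, the largest share of first-best welfare attainable in equilibrium for every type distribution is $1-W$ if $1/\beta+1/\sigma\le1$. Otherwise it is $\frac1\beta\big(\frac{\beta-1}{\beta W}\big)^{\beta-1}$, which exceeds $1/(e\beta)$ even when separation burns almost everything. The bound is attained without knowing the distribution, by crediting each worker with the best performance among herself and a geometric number of random peers. By contrast, tests with monotone likelihood ratios cannot guarantee more than $1-W$.

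## 1. Introduction

Information obtained through signaling is expensive. For the isoelastic version of the Spence (1973) model, Frankel and Kartik (2026, henceforth FK) compute the expense exactly: the separating equilibrium burns the fraction
$$W=\frac{\beta}{\beta+\sigma}$$
of surplus, whatever the stakes, the difficulty of the task, or the type distribution. In their labor market, where $\beta>1$, information also improves firms' investments. Pooling saves the signaling costs but gives up that improvement. If types are dispersed and $\sigma$ is small, both outcomes lose nearly all of the first-best surplus.

Can a better test avoid the loss? An examiner need not report performance faithfully. She can use coarse grades, add noise, or award some scores by lottery. We allow any of these and count both the effort burned and the value of the information withheld.

Our main result, Theorem 1 in Section 3, finds the largest share of the first best that a test can deliver in equilibrium for every type distribution. With $\gamma:=1-1/\beta$, that share is
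$$1-W\quad\text{if }W\le\gamma,\qquad\qquad \frac1\beta\Big(\frac{\gamma}{W}\Big)^{\beta-1}\quad\text{if }W>\gamma .$$
Below the threshold, FK's formula is therefore the worst-case loss of the best possible test. Above it, their formula can be beaten, and the ratio of the two welfare guarantees is unbounded as $\sigma\to0$. The hard instances are the log-normal distributions in FK's own welfare example.

The test that attains the bound is simple. Draw a geometric number of random peers, and report the best performance among the worker and those peers. Firms understand the rule and discount high scores. Wages then rise less steeply with effort, and part of the wage bill becomes a lottery that requires no effort. The rule works like an income tax with a lump-sum rebate, although the designer handles no money. Proposition 1 extends the guarantee to convex benefits with bounded elasticity and to general single-crossing costs.

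Section 4 shows that an unusual test is needed. Tests with monotone likelihood ratios include interval grades and Gaussian noise, and their best guarantee is exactly $1-W$ (Theorem 2). Section 5 shows that the same threshold governs exact optimality: separation is the best of all tests for some type distribution if and only if $W<\gamma$ (Theorem 3).

**Related Literature.** FK compare separation with complete pooling. The closest subsequent work is Whitmeyer (2026), who optimizes over deterministic classifications. He shows that, under smoothness and positive entry stakes, pooling a small bottom interval improves on separation. We allow random tests and determine the worst-case value of the resulting problem.

It is known that noise can improve strategic communication; see Blume, Board, and Kawamura (2007), Rick (2013), Perez-Richet and Skreta (2022), and Si and Zhou (2026). Doval and Smolin (2024) and Saeedi and Shourideh (2020) study the interim rewards that garbling can produce. Liu and Yu (2024) study mediation with type-independent money burning, the analog of $\sigma=0$. With an unlimited burning budget, they identify its value with that of maximizing the worst type's interim payoff. To our knowledge, these papers contain neither our distribution-free bounds nor the peer test.

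The worst-case approach to burned surplus follows Hartline and Roughgarden (2008), who allocate goods rather than reputations. Taxation as a remedy for signaling goes back to Spence (1974). Our lower bounds on the loss start from Myerson's (1981) payment identity, whose relevance here FK point out.

## 2. Model

A worker privately knows her type $\theta\sim F$. She chooses an action $a\ge0$ at cost $aS(\theta)$. If firms' posterior mean of her type is $\hat\theta$, she is paid $V(\hat\theta)$. She maximizes her expected wage minus her cost. Except in Section 3.2, we maintain the following.

**Assumption 1.** $V(\hat\theta)=\hat\theta^\beta$ and $S(\theta)=\theta^{-\sigma}$, with $\beta>1$ and $\sigma>0$. Type $0$ can take only the free action $0$.

This is the labor market of FK's Section 4, with stakes normalized and actions measured in units of difficulty. There, a firm that invests $x$ obtains output proportional to $\theta x^\gamma$, where $\gamma=1-1/\beta$. Competition leaves firms no profit, so the worker's expected payoff is total welfare.

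We call $F$ *admissible* if its support $\Theta$ is $[0,\infty)$ or $[0,\bar\theta]$ with $\bar\theta>0$, and the first-best surplus $\Gamma:=\mathbb E[V(\theta)]$ is finite. Atoms are allowed.

**Tests and Equilibrium.** A *test* is a Markov kernel $\tau(\cdot\mid a)$ from actions to real scores. Firms observe only the worker's score $y$. An *equilibrium* consists of a possibly mixed strategy and a measurable belief $\hat\theta(y)\in\Theta$. The belief must be a version of $\mathbb E[\theta\mid y]$, and each type must put probability one on maximizers of
$$R(a)-aS(\theta),\qquad\text{where } R(a):=\int V(\hat\theta(y))\,\tau(dy\mid a).$$
FK's game is the test $y=a$. We write $Q(\theta)$ for type $\theta$'s expected wage and $U(\theta)$ for her payoff.

**Definition 1.** The *gross value* and *cost* of an equilibrium are
$$g:=\frac{\mathbb E[V(\hat\theta)]}{\Gamma}\qquad\text{and}\qquad c:=\frac{\mathbb E[Q(\theta)-U(\theta)]}{\Gamma}.$$
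Its *efficiency* is $g-c=\mathbb E[U(\theta)]/\Gamma$.

Jensen's inequality gives $g\le1$. FK's separating equilibrium has payoffs $U^{\rm sep}(\theta)=(1-W)\theta^\beta$, so it has $g=1$ and $c=W$.

## 3. The Unavoidable Loss

### 3.1. The Best Guarantee

**Definition 2.** The *peer test* with parameter $p\in(0,1]$ draws $N$ with $\mathbb P(N=n)=p(1-p)^n$ for $n=0,1,\dots$. It then draws $N$ actions independently from the population, and reports the maximum of those actions and the worker's own.

The population is a continuum, so one worker's deviation does not affect the draws. Any strategy thus generates a test in the sense of Section 2. An equilibrium of the peer test is a strategy and belief that form an equilibrium of the test that the strategy generates.

For $w\in(0,1]$, define
$$\eta(w):=\max_{0\le p\le1}\big(p^{\beta-1}-wp^\beta\big)=\begin{cases}1-w,& w\le\gamma,\\[2pt] \dfrac1\beta\Big(\dfrac\gamma w\Big)^{\beta-1},& w>\gamma.\end{cases}\tag{1}$$
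The maximizer is $p=\min\{1,\gamma/w\}$. Note that $W\le\gamma$ if and only if $1/\beta+1/\sigma\le1$.

**Theorem 1.** *Under Assumption 1:*

1. *For every admissible $F$, the peer test with $p=\min\{1,\gamma/W\}$ has an equilibrium with a strictly increasing strategy and efficiency at least $\eta(W)$.*
2. *If $\ln\theta\sim\mathcal N(0,\nu^2)$, the supremum of efficiency over all tests and all their equilibria converges to $\eta(W)$ as $\nu\to\infty$.*

The tests in part 2 may be tailored to $F$. Knowing the distribution therefore has no value in the worst case.

To see where (1) comes from, consider a rare, very high type $\theta$. Under the peer test, about $1/p$ workers receive her score, and each is believed to have type about $p\theta$. Together they earn about $p^{\beta-1}\theta^\beta$. Only her own wage, $p^\beta\theta^\beta$, is won through effort, and signaling burns the fraction $W$ of it. Lowering $p$ thus reduces signaling costs proportionally faster than it reduces output.

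The geometric distribution turns this intuition into a bound for every $F$. We state the key calculation for general $V$.

**Lemma 1.** *Let $V$ be convex, strictly increasing, and continuously differentiable, with $V(0)=0$, and let $F$ be admissible. Suppose workers facing the peer test use a continuous, strictly increasing strategy $A$ with $A(0)=0$. Then the posterior mean after score $A(t)$ is*
$$m(t)=\int_0^t\big(1-(1-p)F(r)\big)\,dr=pt+(1-p)\,\mathbb E[\min\{\theta,t\}].$$
*Given these beliefs, the expected wage $Q(t)$ from action $A(t)$ does not depend on $A$, and*
$$Q'(t)=pV'(m(t)),\qquad Q(0)=(1-p)\,\mathbb E[V(\hat\theta)]\ \ge\ \frac{1-p}{p}\,\mathbb E[V(p\theta)].\tag{2}$$

**Proof.** Let $T$ be the highest peer type, with $T=0$ if $N=0$. Its distribution function is
$$H(t)=\sum_{n\ge0}p(1-p)^nF(t)^n=\frac{p}{1-(1-p)F(t)}\qquad(t\ge0).$$
The score reveals exactly $Y:=\max\{\theta,T\}$, whose distribution function is $FH$. For $0\le r<t$, substituting the formula for $H$ gives
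$$\mathbb P(\theta>r,\,Y\le t)=\big(F(t)-F(r)\big)H(t)=\frac{p}{H(r)}\big(F(t)H(t)-F(r)H(r)\big).$$
The last expression is $\frac{p}{H(r)}\mathbb P(r<Y\le t)$. Integrating over $r\in[0,t]$ yields $\mathbb E[\theta;\,Y\le t]=\mathbb E[m(Y);\,Y\le t]$ for all $t$. Hence $\mathbb E[\theta\mid Y]=m(Y)$.

Next, $Q(t)=\mathbb E[V(m(\max\{t,T\}))]$. Since $H=p+(1-p)FH$, the law of $T$ is a mixture of the point $0$, with weight $p$, and the law of $Y$. Thus $Q(0)=(1-p)\mathbb E[V(\hat\theta)]<\infty$. As $m'=p/H$ almost everywhere,
$$Q(t)-Q(0)=\int_0^tH(r)V'(m(r))m'(r)\,dr=\int_0^tpV'(m(r))\,dr.$$

Finally, $\hat\theta=m(Y)\ge p\theta$, and $V(t)/t$ is nondecreasing (read it as $V'(0)$ at zero). So
$$\mathbb E[V(\hat\theta)]=\mathbb E\big[\theta\,V(\hat\theta)/\hat\theta\big]\ge\mathbb E[V(p\theta)]/p.\qquad\blacksquare$$

**Proof of Theorem 1, part 1.** Fix $p$, take $Q$ from Lemma 1, and set $A(t):=\int_0^tQ'(r)/S(r)\,dr$. This strategy is continuous and strictly increasing. Assign belief $0$ to scores outside its range, which makes actions outside that range unprofitable.

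Type $\theta>0$ obtains $Q(t)-S(\theta)A(t)$ from action $A(t)$. The derivative in $t$ is $Q'(t)\big(1-S(\theta)/S(t)\big)$, which has the sign of $\theta-t$. So $A$ is an equilibrium strategy, with payoff
$$U(\theta)=Q(0)+\int_0^\theta Q'(t)\Big(1-\frac{S(\theta)}{S(t)}\Big)dt.\tag{3}$$
Replacing $Q$ by $V$ in (3) gives $U^{\rm sep}$. Since $m(t)\ge pt$, (2) implies $Q'\ge p^\beta V'$. Therefore
$$U(\theta)\ \ge\ p^\beta\,U^{\rm sep}(\theta)+p^{\beta-1}(1-p)\,\Gamma.\tag{4}$$
Taking expectations, efficiency is at least $p^{\beta-1}-Wp^\beta$. $\blacksquare$

Inequality (4) is the tax analogy: each type keeps at least a fixed fraction of her separating payoff, plus a common grant.

The converse uses the standard consequence of incentive compatibility, proved in Appendix A.

**Lemma 2.** *Let $\Theta=[0,\infty)$. In any equilibrium of any test, higher positive types take weakly higher actions, $Q$ is finite and nondecreasing on $(0,\infty)$, and*
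$$U(\theta)=\theta^{-\sigma}\int_0^\theta\sigma t^{\sigma-1}Q(t)\,dt\qquad(\theta>0).\tag{5}$$

**Proof of Theorem 1, part 2.** Fix $\alpha\in(1,\beta)$ and put
$$k:=e^{\alpha\nu^2},\qquad W_\alpha:=\frac{\alpha}{\alpha+\sigma},\qquad\delta:=e^{-(\beta-\alpha)^2\nu^2/2}.$$
The log-normal density $f$ has $\theta^{\alpha+1}f(\theta)$ nonincreasing on $[k,\infty)$, and $\mathbb E[\theta^s]=e^{s^2\nu^2/2}$. These two facts give, respectively,
$$\mathbb P(\theta>zk\mid\theta>k)\le z^{-\alpha}\ \ (z\ge1),\qquad \mathbb E\big[\min\{\theta,k\}^\beta\big]\le k^{\beta-\alpha}\,\mathbb E[\theta^\alpha]=\delta\Gamma.\tag{6}$$
Take any equilibrium of any test. Split the wage as $Q=Q_k+P$, where $Q_k(\theta):=Q(\min\{\theta,k\})$. The premium $P$ is nonnegative and vanishes below $k$.

We first bound the cost from below. For $t\ge k$, the monotonicity of $\theta^{\alpha+1}f(\theta)$ implies
$$\sigma t^{\sigma-1}\int_t^\infty\theta^{-\sigma}f(\theta)\,d\theta\le(1-W_\alpha)f(t).$$
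Since $Q_k$ is nondecreasing, (5) and Tonelli's theorem give $\mathbb E[U]\le\mathbb E[Q_k]+(1-W_\alpha)\mathbb E[P]$. That is,
$$c\,\Gamma\ge W_\alpha\,\mathbb E[P].\tag{7}$$

We next bound the gross value from above. By Bayes' rule, Jensen's inequality conditional on $\theta$, and subadditivity of $x\mapsto x^\gamma$,
$$g\,\Gamma=\mathbb E[\theta\,\hat\theta^{\beta-1}]\le\mathbb E[\theta Q^\gamma]\le\mathbb E[\theta P^\gamma]+\mathbb E[\theta Q_k^\gamma].$$
Hölder's inequality and (7) bound the first term on the right by $(c/W_\alpha)^\gamma\,\Gamma$. For the second, $Q_k$ is constant above $k$, and (6) gives $\mathbb E[\theta\mid\theta>k]\le k\alpha/(\alpha-1)$. Using Hölder's inequality, (6), and $\mathbb E[Q_k]\le\Gamma$,
$$\mathbb E[\theta Q_k^\gamma]\le\frac{\alpha}{\alpha-1}\,\mathbb E\big[\min\{\theta,k\}\,Q_k^\gamma\big]\le\frac{\alpha}{\alpha-1}\,\delta^{1/\beta}\,\Gamma.$$
Hence
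$$g\le\Big(\frac{c}{W_\alpha}\Big)^{\gamma}+\frac{\alpha}{\alpha-1}\,\delta^{1/\beta}.\tag{8}$$

Let $p:=\min\{1,(c/W_\alpha)^{1/\beta}\}$, so that $c\ge W_\alpha p^\beta$. Combining (8) with $g\le1$,
$$g-c\le p^{\beta-1}-W_\alpha p^\beta+\frac{\alpha}{\alpha-1}\delta^{1/\beta}\le\eta(W_\alpha)+\frac{\alpha}{\alpha-1}\delta^{1/\beta}.$$
This bound is uniform over tests and equilibria. Let $\nu\to\infty$ and then $\alpha\uparrow\beta$. Part 1 supplies the reverse inequality. $\blacksquare$

**Example 1.** Let $\beta=2$. Separation keeps the share $\sigma/(2+\sigma)$, which is the best guarantee when $\sigma\ge2$. When $\sigma<2$, the best guarantee is $(2+\sigma)/8$. For the cost $a/\theta$ it is $3/8$ rather than $1/3$, and as $\sigma\to0$ it tends to $1/4$ rather than $0$. For the cost $a/\theta$ with $\beta=5/4$, the best guarantee is about $0.62$, against $4/9$ under separation.

### 3.2. Beyond Power Functions

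The peer test needs little structure. Let the cost be any $C(a,\theta)$ satisfying FK's standing assumptions:

- For $\theta>0$, it is continuous, vanishes at $a=0$, and is unbounded in $a$.
- For $a,\theta>0$, the derivative $C_a$ is positive and continuously differentiable, with $C_{a\theta}<0$.
- Type $0$ has the limiting cost.

**Proposition 1.** *Let $V$ be as in Lemma 1, with $tV'(t)\le\beta V(t)$ for some $\beta>1$, and let $F$ be admissible.*

1. *The peer test with $p=\gamma$ has an equilibrium in which every type obtains at least $\gamma^{\beta-1}\Gamma/\beta$, which exceeds $\Gamma/(e\beta)$.*
2. *Suppose $C(a,\theta)=D(a)S(\theta)$, and separation burns the share $w$ of $\Gamma$. The peer test with $p=\min\{1,\gamma/w\}$ has an equilibrium with efficiency at least $\eta(w)$.*

The proof is in Appendix B. In part 1 the designer needs to know neither the type distribution nor the cost function. Theorem 1 shows that both constants are best possible: take $\sigma\to0$ for $\gamma^{\beta-1}/\beta$, and $\sigma=\beta(1-w)/w$ for $\eta(w)$.

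## 4. Would Ordinary Noise Do?

We return to Assumption 1. Most models of testing suppose that a higher score is always stronger evidence of a higher action.

**Definition 3.** A test has *monotone likelihood ratios* (MLR) if
$$\tau(B'\mid a)\,\tau(B\mid a')\le\tau(B\mid a)\,\tau(B'\mid a')$$
whenever $a<a'$ and the Borel set $B$ lies entirely below the Borel set $B'$.

The class includes FK's game, every weakly increasing grading rule, and additive noise with a log-concave density.

**Theorem 2.** *Let $\ln\theta\sim\mathcal N(0,\nu^2)$. For every $\varepsilon>0$ and all sufficiently large $\nu$, every equilibrium of every MLR test satisfies*
$$c\ge Wg-\varepsilon.$$
*Consequently, the largest efficiency that MLR tests can deliver for every admissible $F$ is $1-W$, even if the test may depend on $F$.*

In the limit, then, an MLR test burns at least FK's fraction of whatever value it creates. The second statement follows because $g\le1$ and separation attains $1-W$.

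By (7), a test can escape this conclusion only by paying a nonvanishing share of wages to relatively low types. Under a dispersed log-normal distribution, surplus is spread over many orders of magnitude of ability. Low types must therefore share scores with high types at many different scales. The proof in Appendix C shows that MLR permits substantial sharing at only boundedly many scales.

The peer test with $p<1$ escapes this restriction. For actions $a<a'$, the score $a'$ is evidence in favor of action $a'$, but any higher score is equally likely under both.

## 5. Is Separation Ever Optimal?

The converse in Theorem 1 concerns a limit of distributions. It leaves open whether, for each fixed distribution, some test does slightly better than separation.

**Theorem 3.** *Under Assumption 1:*

1. *If $1/\beta+1/\sigma\ge1$, then for every admissible $F$ some peer test has an equilibrium with efficiency strictly above $1-W$.*
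2. *If $1/\beta+1/\sigma<1$, there is an admissible $F$, with a smooth positive density on $(0,\infty)$, for which every equilibrium of every test has efficiency at most $1-W$. Equality requires $\hat\theta=\theta$ almost surely.*

Appendix D gives the proof and an explicit distribution for part 2. That distribution has power-law tails and a slowly changing density elasticity. Under it, every garbling that loses information strictly lowers welfare. This is consistent with Whitmeyer's (2026) bottom-pooling theorem, which requires, among other things, a positive marginal benefit at the lowest type. Here $V'(0)=0$.

## 6. Conclusion

Whether test design can improve on FK's waste ratio for every distribution depends on how that ratio compares with $\gamma$, the elasticity of output with respect to investment. When $W<\gamma$, there are populations for which their separating equilibrium is the best outcome of any test. When $W>\gamma$, sharing scores among random peers does strictly better in every population and attains the best possible guarantee.

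There are several limitations. The peer test relies on risk neutrality and on firms not learning whose performance was reported. It is optimal in the worst case, but need not be optimal for a given distribution, and we do not claim that every type gains from it. Our positive results select the equilibrium with strictly increasing actions, as FK do, whereas our impossibility results cover all equilibria. Transfers and independent evidence about ability are outside the model.

## Appendix A. Proof of Lemma 2

Since $\mathbb E[V(\hat\theta)]\le\Gamma$, some positive type has a finite payoff. Hence $R(a)<\infty$ for every $a$. Each positive type has an optimal action, so
$$\Pi(v):=\max_{a\ge0}\{vR(a)-a\}$$
is finite and convex on $(0,\infty)$, and $U(\theta)=\theta^{-\sigma}\Pi(\theta^\sigma)$.

If $a$ is optimal for $\theta$, then $R(a)$ is a subgradient of $\Pi$ at $\theta^\sigma$. So is $Q(\theta)$, which is an average of such values. Thus $Q$ is finite and nondecreasing, and $\Pi'(v)=Q(v^{1/\sigma})$ almost everywhere. For $v\le1$ we have $0\le\Pi(v)\le v\Pi(1)$, so $\Pi(0+)=0$. Integrating gives (5).

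Finally, let $a$ and $a'$ be optimal for $\theta$ and $\theta'$, with $0<\theta<\theta'$. Adding their incentive constraints gives $(a'-a)(S(\theta)-S(\theta'))\ge0$, so $a\le a'$. $\blacksquare$

## Appendix B. Proof of Proposition 1

We use the following result from FK (Section 2, Appendix A, and the proof of their Theorem 1; see also Mailath, 1987). Let a benefit function $\tilde V$ be continuous and zero at zero, with a continuous positive derivative on the interior of $\Theta$. Under the stated cost assumptions, it has a separating equilibrium whose strategy $A$ is continuous and strictly increasing, with $A(0)=0$. With multiplicative costs, type $\theta$ pays $S(\theta)\int_0^\theta \tilde V'(t)/S(t)\,dt$.

Apply this to $\tilde V:=Q-Q(0)$, with $Q$ from Lemma 1. The resulting $A$ is an equilibrium strategy of the peer test, with belief $0$ outside its range.

The elasticity bound implies $V(pt)\ge p^\beta V(t)$. By (2) and convexity of $V$,
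$$Q(0)\ge p^{\beta-1}(1-p)\Gamma,\qquad Q(t)-Q(0)\ge\int_0^tpV'(pr)\,dr\ge p^\beta V(t).$$
Every type can secure $Q(0)$ by choosing action $0$. Setting $p=\gamma$ and using $\gamma^{\beta-1}>1/e$ proves part 1.

With multiplicative costs, (3) holds, and integration by parts turns it into
$$U(\theta)=Q(0)+S(\theta)\int_0^\theta\big(Q(t)-Q(0)\big)\,d(1/S)(t).$$
The same formula with $V$ in place of $Q$ gives $U^{\rm sep}$. Since $1/S$ is increasing, (4) follows. Taking expectations and using $\mathbb E[U^{\rm sep}]=(1-w)\Gamma$ proves part 2. $\blacksquare$

## Appendix C. Proof of Theorem 2

Keep the notation from the proof of Theorem 1, part 2. Inequality (7) says that
$$c\ge W_\alpha\big(g-\mathbb E[Q_k]/\Gamma\big).$$
Since $\alpha$ can be arbitrarily close to $\beta$, it suffices to show, for fixed $\alpha$, that $\mathbb E[Q_k]/\Gamma\to0$ uniformly over MLR tests and their equilibria.

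Let $t_j:=2^{j+1}k$. Partition the positive types into $I_0:=(0,t_0]$ and $I_j:=(t_{j-1},t_j]$ for $j\ge1$, and put $\pi_j(y):=\mathbb P(\theta\in I_j\mid y)$. By (6), $\mathbb P(\theta>k)\le2\,\mathbb P(k<\theta\le2k)$. As $Q$ is nondecreasing,
$$\mathbb E[Q_k]\le2\,\mathbb E[Q;\,\theta\in I_0]=2\,\mathbb E[\pi_0\,\hat\theta^\beta].\tag{9}$$

**Step 1: Low types share scores with few intervals.** Fix $\xi\in(0,1)$. Call $j\ge1$ *shared* if $\mathbb P(\pi_0\pi_j>\xi)>0$. We claim that at most $\xi^{-2}$ indices are shared.

By Lemma 2, types in $I_j$ take weakly higher actions than types in $I_0$. Integrating the MLR inequality over both groups gives
$$\mathbb E[\pi_0;\,y\in B']\;\mathbb E[\pi_j;\,y\in B]\le\mathbb E[\pi_0;\,y\in B]\;\mathbb E[\pi_j;\,y\in B']$$
whenever $B$ lies below $B'$. Apply this to all measurable rectangles in $(-\infty,q)\times(q,\infty)$, for each rational $q$. It follows that, for almost every pair of independent scores with $y\le y'$,
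$$\pi_0(y')\pi_j(y)\le\pi_0(y)\pi_j(y').\tag{10}$$
(The case $y=y'$ is trivial.)

Let $j_1,\dots,j_n$ be distinct shared indices, and draw independent scores $y_1,\dots,y_n$. With positive probability, $\pi_0(y_i)\pi_{j_i}(y_i)>\xi$ for every $i$, and (10) holds for all pairs and indices. Let $y^*$ be the largest of these scores. Then $\pi_0(y^*)>\xi$ and $\pi_{j_i}(y_i)>\xi$, so (10) gives $\pi_{j_i}(y^*)>\xi^2$ for every $i$. These probabilities sum to at most one, which proves the claim.

**Step 2: A bound on the posterior mean.** Write $\hat\theta\le X_0+X_1$, where
$$X_0:=\mathbb E[\theta\,\mathbf 1_{\theta\in I_0}\mid y],\qquad X_1:=\sum_{j\ge1}t_j\pi_j.$$
Jensen's inequality and (6) give $\mathbb E[X_0^\beta]\le2^\beta\delta\Gamma$.

Fix $r$ with $1<r<\min\{2,\beta\}$, and define $M\ge0$ by $M^\beta:=\sum_{j\ge1}t_j^\beta\pi_j^r$. Then $\pi_j\le\min\{1,(M/t_j)^{\beta/r}\}$. Summing the geometric series over $t_j\le M$ and over $t_j>M$ gives
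$$X_1\le KM,\qquad\text{where } K:=2+\big(1-2^{1-\beta/r}\big)^{-1}.$$
Since $\pi_0\le\pi_0^{r-1}$,
$$\mathbb E[\pi_0X_1^\beta]\le K^\beta\sum_{j\ge1}t_j^\beta\,\mathbb E\big[\pi_j\,(\pi_0\pi_j)^{r-1}\big].\tag{11}$$

**Step 3: Each interval carries little surplus.** Under the probability measure $\theta^\beta\,dF/\Gamma$, the variable $\ln\theta$ is normal with variance $\nu^2$. Each $I_j$ with $j\ge1$ has logarithmic length $\ln2$, so $\mathbb E[\theta^\beta;\,\theta\in I_j]\le\Gamma/\nu$. Also,
$$t_j^\beta\,\mathbb E[\pi_j]\le2^\beta\,\mathbb E[\theta^\beta;\,\theta\in I_j].$$
The unshared indices therefore contribute at most $2^\beta\xi^{r-1}\Gamma$ to the sum in (11). By Step 1, the shared indices contribute at most $2^\beta\xi^{-2}\Gamma/\nu$. Using (9) and $(X_0+X_1)^\beta\le2^{\beta-1}(X_0^\beta+X_1^\beta)$, we obtain
$$\frac{\mathbb E[Q_k]}{\Gamma}\le4^\beta\Big(\delta+K^\beta\xi^{r-1}+\frac{K^\beta}{\xi^2\nu}\Big).$$
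With $\xi=\nu^{-1/3}$, the right-hand side tends to zero and does not depend on the test or the equilibrium. $\blacksquare$

## Appendix D. Proof of Theorem 3

**Part 1.** By (2) and (3), the peer test has efficiency at least $p^{\beta-1}-Wp^\beta+\Delta(p)$, where
$$\Delta(p):=\frac{p\beta}{\Gamma}\,\mathbb E\int_0^\theta\big(m(t)^{\beta-1}-(pt)^{\beta-1}\big)\big(1-(t/\theta)^\sigma\big)\,dt.$$
The integrand is nonnegative. For each $t>0$, as $p\uparrow1$,
$$\frac{m(t)^{\beta-1}-(pt)^{\beta-1}}{1-p}\to(\beta-1)\,t^{\beta-2}\int_0^t(1-F(r))\,dr>0.$$
Fatou's lemma gives $\liminf_{p\uparrow1}\Delta(p)/(1-p)>0$. Meanwhile,
$$p^{\beta-1}-Wp^\beta=1-W+\beta(W-\gamma)(1-p)+o(1-p),$$
and $W\ge\gamma$ by hypothesis. So efficiency exceeds $1-W$ for $p$ slightly below one.

**Part 2.** We write welfare as a type-weighted expected wage, as in persuasion with heterogeneous priors (Alonso and Câmara, 2016). We then verify full disclosure with a multiplier on Bayes' rule, a standard method in persuasion (see Kolotilin, Corrao, and Wolitzky, 2025). The task is to find a distribution whose weights permit this.

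**Step 1: The distribution.** The hypothesis says that $\sigma+\beta<\beta\sigma$. We can therefore choose $b\in(0,\sigma)$ and $d>\beta$ with
$$\rho:=\frac{\sigma+d}{\sigma-b}<\beta.$$
For $\varepsilon>0$, let $\phi$ be the probability density on $\mathbb R$ proportional to $e^{bx}(1+e^{\varepsilon x})^{-(b+d)/\varepsilon}$. Then
$$\kappa(x):=-\frac{\phi'(x)}{\phi(x)}=-b+\frac{b+d}{1+e^{-\varepsilon x}}\in(-b,d).$$
Let $\ln\theta$ have density
$$\ell:=\phi-\phi'/\sigma=(1+\kappa/\sigma)\,\phi.$$
This function is positive because $b<\sigma$, and it integrates to one. Also $\mathbb E[\theta^\beta]<\infty$ because $d>\beta$.

Direct integration gives $\int_x^\infty\sigma e^{-\sigma(z-x)}\ell(z)\,dz=\phi(x)$. By (5) and Tonelli's theorem, every equilibrium of every test has
$$\mathbb E[U]=\int Q(e^x)\phi(x)\,dx=\mathbb E\big[h(\theta)\,\hat\theta^\beta\big],\qquad h(\theta):=\frac{\sigma}{\sigma+\kappa(\ln\theta)}.\tag{12}$$
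Since $0\le\kappa'/(\sigma+\kappa)\le\varepsilon\rho$, for all $\theta,u>0$ we have
$$\Big|\ln\frac{h(\theta)}{h(u)}\Big|\le\min\Big\{\ln\rho,\ \varepsilon\rho\,\Big|\ln\frac\theta u\Big|\Big\}.\tag{13}$$

**Step 2: Full disclosure maximizes (12).** Define
$$\chi(r):=\int_0^1\big(1+s(r-1)\big)^{\beta-1}ds,$$
which equals $(r^\beta-1)/(\beta(r-1))$ for $r\ne1$. It is strictly increasing, with $\chi(0)=1/\beta$, $\chi(1)=1$, and $\chi(\infty)=\infty$.

Since $\rho<\beta$, we have $|\ln\chi(r)|>\ln\rho$ outside a compact subinterval of $(0,\infty)$. On that interval, $\ln\chi(r)/\ln r$ is continuous and positive, with value $(\beta-1)/2$ at $r=1$. Choose $\varepsilon$ so that $\varepsilon\rho$ is below its minimum. Then (13) gives
$$|\ln\chi(\theta/u)|>\big|\ln\big(h(\theta)/h(u)\big)\big|\qquad\text{for all }\theta\ne u.$$
Hence $h(\theta)\chi(\theta/u)-h(u)$ has the sign of $\theta-u$. Multiplying by $\beta u^{\beta-1}(\theta-u)$ yields
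$$h(\theta)\big(\theta^\beta-u^\beta\big)\ge\beta\,h(u)\,u^{\beta-1}(\theta-u),$$
with strict inequality unless $\theta=u$.

Set $u=\hat\theta$, which is positive almost surely, and take expectations. All terms are integrable by Hölder's inequality and boundedness of $h$. The right-hand side has mean zero by Bayes' rule. Thus
$$\mathbb E[U]\le\mathbb E[h(\theta)\theta^\beta],$$
strictly unless $\hat\theta=\theta$ almost surely. Applying (12) to the separating equilibrium shows that this upper bound is $(1-W)\Gamma$. $\blacksquare$

## References

Alonso, R., and O. Câmara (2016). "Bayesian Persuasion with Heterogeneous Priors." *Journal of Economic Theory* 165.

Blume, A., O. Board, and K. Kawamura (2007). "Noisy Talk." *Theoretical Economics* 2.

Doval, L., and A. Smolin (2024). "Persuasion and Welfare." *Journal of Political Economy* 132.

Frankel, A., and N. Kartik (2026). "How Wasteful is Signaling?" arXiv:2601.14454.

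Hartline, J., and T. Roughgarden (2008). "Optimal Mechanism Design and Money Burning." *Proceedings of STOC*.

Kolotilin, A., R. Corrao, and A. Wolitzky (2025). "Persuasion and Matching: Optimal Productive Transport." *Journal of Political Economy* 133.

Liu, Y., and Y. Yu (2024, revised 2026). "Money Burning Improves Mediated Communication." arXiv:2411.19431.

Mailath, G. (1987). "Incentive Compatibility in Signaling Games with a Continuum of Types." *Econometrica* 55.

Myerson, R. (1981). "Optimal Auction Design." *Mathematics of Operations Research* 6.

Perez-Richet, E., and V. Skreta (2022). "Test Design under Falsification." *Econometrica* 90.

Rick, A. (2013). "The Benefits of Miscommunication in Communication Games." Working paper.

Saeedi, M., and A. Shourideh (2020, revised 2026). "Optimal Rating Design under Moral Hazard." arXiv:2008.09529.

Si, S., and Y. Zhou (2026). "Pitfall of Precision in Noisy Signaling." arXiv:2605.13039.

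Spence, M. (1973). "Job Market Signaling." *Quarterly Journal of Economics* 87.

Spence, M. (1974). "Competitive and Optimal Responses to Signals: An Analysis of Efficiency and Distribution." *Journal of Economic Theory* 7.

Whitmeyer, M. (2026). "Labels." arXiv:2606.26064.
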